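# A SHORT PROOF OF THE BIAS AND VARIANCE EXPANSIONS FOR LOCAL FITTING WITH A POWER BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We give a short, self-contained proof of Einbeck's theorem on the conditional bias and variance of a local least squares fit against the powers of a smooth function. As in the original, the target is an interior point at which this function has non-zero derivative, the order is arbitrary, and the kernel is any bounded density with bounded support. Subtracting the limiting least squares fit from the leading Taylor term gives an exact formula for the remaining bias, so that no expansion of the moment matrix or of its inverse is needed. Two details of the printed theorem are false, and we correct them. One is a sign in the second-order bias. The other is the boundedness of the second-order coefficient, which holds under the additional smoothness and bandwidth assumptions of the theorem, but can fail without them.

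**Key-Words:**

- *local polynomial fitting; power basis; conditional bias; orthogonal polynomial.*

**AMS Subject Classification:**

- 62G08, 62G20.

## 1. INTRODUCTION

The bias and variance formulas of local polynomial regression are due to Fan [3] in the linear case and to Ruppert & Wand [5] for general degree. A textbook account is found in Fan & Gijbels [4]. The setting is an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model

$$Y=m(X)+\sigma(X)\,\varepsilon , \tag{1.1}$$

in which $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. Einbeck [2] replaced the local regressors $(X-x)^j$ by $(\phi(X)-\phi(x))^j$ for a smooth function $\phi$. His main result, Theorem 3.1 of [2], gives the conditional covariance matrix of the fitted coefficients to first order and their conditional bias to second order. The second order matters because, for symmetric kernels, the leading bias term vanishes for every other coefficient.

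The proof in [2] follows the scheme used for polynomials in [4] and [5]. Each weighted sample moment is expanded to two terms, the inverse of the moment matrix is expanded in turn, and the expansions are multiplied out. We show that these three steps can be dropped. A least squares fit of order $p$ reproduces polynomials of degree $p$, so the leading Taylor term can be reduced to a polynomial which is orthogonal to the regressors in the limit. The inverse moment matrix then multiplies a vector which is already small, and only the limit of that matrix is needed.

The ingredients are known. Rescaling the regressors and using polynomial reproduction are standard, see Tsybakov ([7], Section 1.6). Centring a sample least squares fit at its population counterpart is the usual device for misspecified linear models (White [8], Buja et al. [1]). Orthogonal polynomials were applied to local regression by Sidorenko & Riedel [6], among others. Our contribution is to use this centring to shorten the proof of Einbeck's theorem, and to correct its statement.

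Section 2 defines the estimator. In Section 3 we state the theorem and show by examples that the two corrections are necessary. Section 4 compares the proofs, and the Appendix contains the new one. It uses only Taylor's theorem, Chebyshev's inequality and elementary calculus and linear algebra.

## 2. THE POWER BASIS

Fix a point $x$ and an integer $p\ge0$, and write $\varphi=\phi'$. Suppose that $m$ and $\phi$ have $k\ge p+1$ continuous derivatives near $x$ and that $\varphi(x)\ne0$. Then $\phi$ has a local inverse, and $g=m\circ\phi^{-1}$ has $k$ continuous derivatives near $\phi(x)$. Following [2], we work with the Taylor coefficients

$$\gamma_j=\frac{g^{(j)}(\phi(x))}{j!},\qquad 0\le j\le k .$$

By the chain rule, the functions $\psi_{(j)}=g^{(j)}\circ\phi$ satisfy $\psi_{(0)}=m$ and $\psi_{(j+1)}=\psi_{(j)}'/\varphi$. Hence $\gamma_j=\psi_{(j)}(x)/j!$, which is the definition used in [2].

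For a kernel $K$ and a bandwidth $h=h_n>0$, put $w_i=h^{-1}K((X_i-x)/h)$. The estimator $\hat\gamma$ of $\gamma=(\gamma_0,\dots,\gamma_p)^T$ is the vector $\theta$ minimizing

$$\sum_{i=1}^n w_i\Big\{Y_i-\sum_{j=0}^p\theta_j\big(\phi(X_i)-\phi(x)\big)^j\Big\}^2 .$$

Let $\mathbf X$ be the $n\times(p+1)$ matrix with entries $(\phi(X_i)-\phi(x))^j$, and let $\mathbf W=\mathrm{diag}(w_i)$ and $\mathbf y=(Y_1,\dots,Y_n)^T$. Whenever $\mathbf X^T\mathbf W\mathbf X$ is invertible, $\hat\gamma=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf y$. Given $\mathbb X=(X_1,\dots,X_n)$, the responses are independent with means $m(X_i)$ and variances $\sigma^2(X_i)$. Therefore

$$\mathrm{Bias}(\hat\gamma|\mathbb X)=(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf r , \tag{2.1}$$

$$\mathrm{Var}(\hat\gamma|\mathbb X)=(\mathbf X^T\mathbf W\mathbf X)^{-1}(\mathbf X^T\mathbf\Sigma\mathbf X)(\mathbf X^T\mathbf W\mathbf X)^{-1}, \tag{2.2}$$

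with $\mathbf r=(m(X_1),\dots,m(X_n))^T-\mathbf X\gamma$ and $\mathbf\Sigma=\mathrm{diag}(w_i^2\sigma^2(X_i))$.

## 3. ASYMPTOTICS

Throughout, $K$ is a bounded probability density with bounded support. It need not be symmetric. We keep the notation of [2]. With $\mu_j=\int u^jK(u)\,du$, $\nu_j=\int u^jK^2(u)\,du$ and indices $0\le j,l\le p$, let

$$\begin{array}{ll}
\mathbf S=(\mu_{j+l}), & \mathbf c_p=(\mu_{p+1+j}),\\
\tilde{\mathbf S}=(\mu_{j+l+1}), & \tilde{\mathbf c}_p=(\mu_{p+2+j}),\\
\bar{\mathbf S}=\big((j+l)\,\mu_{j+l+1}\big),\qquad & \bar{\mathbf c}_p=\big((p+1+j)\,\mu_{p+2+j}\big),
\end{array}$$

and $\mathbf S^*=(\nu_{j+l})$, $\mathbf H=\mathrm{diag}(h^j)$, $\mathbf P=\mathrm{diag}(\varphi^j(x))$. The quadratic forms of $\mathbf S$ and $\mathbf S^*$ are integrals of squared polynomials against $K$ and $K^2$. A non-zero polynomial has finitely many roots, so both matrices are positive definite.

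**Theorem 3.1.** *Let $f(x)>0$, $\sigma^2(x)>0$ and $\varphi(x)\neq0$, and let $f$, $\sigma^2$, $m^{(p+1)}$ and $\phi^{(p+1)}$ be continuous near $x$. Let $h\to0$ and $nh\to\infty$.*

*(a) With probability tending to one, $\mathbf X^T\mathbf W\mathbf X$ is invertible. On this event,*

$$\mathrm{Var}(\hat\gamma|\mathbb X)=\frac{\sigma^2(x)}{nhf(x)}\,\mathbf P^{-1}\mathbf H^{-1}\big(\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}+o_P(1)\big)\mathbf H^{-1}\mathbf P^{-1} \tag{3.1}$$

*and*

$$\mathrm{Bias}(\hat\gamma|\mathbb X)=h^{p+1}\varphi^{p+1}(x)\,\mathbf P^{-1}\mathbf H^{-1}\big(\gamma_{p+1}\mathbf S^{-1}\mathbf c_p+h\mathbf b_n\big), \tag{3.2}$$

*where $h\mathbf b_n=o_P(1)$.*

*(b) Suppose also that $f'$, $m^{(p+2)}$ and $\phi^{(p+2)}$ are continuous near $x$, and that $nh^3\to\infty$. Then $\mathbf b_n=O_P(1)$, and more precisely*

$$\begin{aligned}
\mathbf b_n={}&\Big(\gamma_{p+1}\frac{f'(x)}{f(x)}+\gamma_{p+2}\,\varphi(x)\Big)\mathbf S^{-1}\tilde{\mathbf c}_p+\gamma_{p+1}\frac{\varphi'(x)}{2\varphi(x)}\,\mathbf S^{-1}\bar{\mathbf c}_p\\
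&-\gamma_{p+1}\,\mathbf S^{-1}\Big(\frac{f'(x)}{f(x)}\,\tilde{\mathbf S}+\frac{\varphi'(x)}{2\varphi(x)}\,\bar{\mathbf S}\Big)\mathbf S^{-1}\mathbf c_p+o_P(1).
\end{aligned} \tag{3.3}$$

This is Theorem 3.1 of [2], with the same hypotheses and with the two corrections explained below. For $\phi(z)=z$ it is the local polynomial result of [4] and [5].

In [2] the error in (3.1) is abbreviated, as is customary, by a factor $1+o_P(1)$. We write it as a matrix because $\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}$ may have zero entries. Since that matrix is positive definite, (3.1) gives the variance of every non-zero linear combination of the $\hat\gamma_j$ up to a factor $1+o_P(1)$.

In the following examples, $x=0$, $\sigma\equiv1$, and both $f$ and $K$ are the uniform density on $[-1,1]$. The number $N$ of observations in $[-h,h]$ then satisfies $N/(nh)\to1$ in probability. Given $N$, their rescaled positions $U_i=X_i/h$ are independent and uniform on $[-1,1]$. The examples play no part in the proof of the theorem.

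### 3.1. The sign in the second-order term

Formula (3.3) of [2] has a minus sign between the terms in $\tilde{\mathbf S}$ and $\bar{\mathbf S}$. The sign is still correct in equation (A.10) of [2], and changes when the matrix is inverted.

To check it directly, take $p=1$, $\phi(z)=z+z^2$ and $m=\phi^2$, and let $nh^3\to\infty$. Then $\gamma_2=1$ and all other $\gamma_j$ vanish. The conditional bias of $\hat\gamma_1$ is $h$ times the ordinary least squares slope of $T_i^2$ on $T_i=U_i+hU_i^2$ within the window. Now

$$ET_i=\frac h3,\qquad ET_i^2=\frac13+\frac{h^2}5,\qquad ET_i^3=\frac{3h}5+\frac{h^3}7 ,$$

and the sample moments differ from these values by $O_P((nh)^{-1/2})=o_P(h)$. Hence

$$\mathrm{Bias}(\hat\gamma_1|\mathbb X)=h^2\,\frac{3/5-1/9}{1/3}+o_P(h^2)=\frac{22}{15}\,h^2+o_P(h^2).$$

Formula (3.3) above gives the same constant, $9/5-1/3=22/15$. The printed formula gives $9/5+1/3=32/15$.

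### 3.2. The order of the remainder

In [2], $\mathbf b_n=O_P(1)$ is asserted already under the hypotheses of part (a), although the argument given there yields only $h\mathbf b_n=o_P(1)$. The stronger assertion can fail for two separate reasons. Take $p=0$ and $\phi(z)=z$, so that $\mathbf c_0=\mu_1=0$ and the conditional bias equals $h^2\mathbf b_n$.

- *Small bandwidth.* For $m(z)=z$, the quantity $h\mathbf b_n$ is the average of the $N$ values $U_i$. By the central limit theorem, $\sqrt{nh^3}\,\mathbf b_n$ is asymptotically normal with mean zero and variance $1/3$. With $h=n^{-1/2}$ we get $|\mathbf b_n|\to\infty$ in probability.
- *Limited smoothness.* For the continuously differentiable function $m(z)=|z|^{1+\alpha}$, $0<\alpha<1$, the law of large numbers gives $h\mathbf b_n=h^\alpha\big((2+\alpha)^{-1}+o_P(1)\big)$. Thus $\mathbf b_n\to\infty$ in probability, even if $nh^3\to\infty$.

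Since $\alpha$ may be arbitrarily small, the bound $o_P(1)$ in part (a) cannot be replaced by $O_P(h^\beta)$ for any $\beta>0$.

## 4. DISCUSSION

The proof below rests on one exact identity, equation (A.6). The first-order bias follows from it by taking a limit, and the second-order bias by dividing by $h$ before taking the limit. The only fact used about the rescaled moment matrix is that it converges to $\mathbf S$, which is needed for the variance in any case. The two-term moment expansions (A.8)–(A.10) of [2], the perturbation formula for the inverse and the final multiplication of expansions are all avoided.

The identity also explains the form of (3.3). The second-order bias is a sum of three contributions, which come from the slope of the design density, the curvature of $\phi$, and the next Taylor coefficient of $g$. Only the first of them requires $nh^3\to\infty$.

## A. APPENDIX

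### Proof of Theorem 3.1

Choose a compact interval $J$ outside which $K$ vanishes. We take $n$ so large that $x+hJ$ lies in a neighbourhood of $x$ where the hypotheses hold and $\phi$ is invertible. Let $U_i=(X_i-x)/h$. For a scalar, vector or matrix valued function $G$ of $u\in J$, write

$$\langle G\rangle_n=\frac1{nhf(x)}\sum_{i:\,U_i\in J}K(U_i)\,G(U_i).$$

Limits of random quantities are limits in probability. We need the standard consistency argument for kernel estimators of a density and of its derivative.

**Lemma A.1.** *Let $G$ be bounded and measurable on $J$.*

*(i) If measurable functions $G_n$ converge to $G$ uniformly on $J$, then $\langle G_n\rangle_n\to\int GK\,du$.*

*(ii) If $\int GK\,du=0$, $f'(x)$ exists and $nh^3\to\infty$, then $h^{-1}\langle G\rangle_n\to\frac{f'(x)}{f(x)}\int uGK\,du$.*

**Proof:** It suffices to treat scalar functions. As the $X_i$ are i.i.d.,

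$$E\langle G_n\rangle_n=\int G_nK\,\frac{f(x+hu)}{f(x)}\,du,\qquad
\mathrm{Var}\langle G_n\rangle_n\le\int G_n^2K^2\,\frac{f(x+hu)}{nhf^2(x)}\,du=O\Big(\frac1{nh}\Big).$$

Continuity of $f$ and Chebyshev's inequality give (i). In (ii), the same formulas show that $h^{-1}\langle G\rangle_n$ has variance $O(1/(nh^3))$ and mean

$$\int GK\,\frac{f(x+hu)-f(x)}{h\,f(x)}\,du .$$

The quotient tends to $uf'(x)/f(x)$ uniformly on $J$, so Chebyshev's inequality applies again. □

Next we rescale the basis. Put $\delta=h\varphi(x)$, and define functions $t=t_n(u)$ and $R=R_n(u)$ on $J$ by

$$\phi(x+hu)=\phi(x)+\delta t,\qquad m(x+hu)=\sum_{j=0}^p\gamma_j(\delta t)^j+\delta^{p+1}\big(\gamma_{p+1}t^{p+1}+R\big). \tag{A.1}$$

Since $m(x+hu)=g(\phi(x)+\delta t)$, Taylor's theorem for $\phi$ and for $g$ gives, uniformly on $J$,

$$t\to u,\qquad R\to0 . \tag{A.2}$$

Under the hypotheses of (b), $\phi$ and $g$ have one more continuous derivative, and it gives, again uniformly on $J$,

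$$\frac{t-u}h\to\frac{\varphi'(x)}{2\varphi(x)}\,u^2,\qquad \frac Rh\to\gamma_{p+2}\,\varphi(x)\,u^{p+2}. \tag{A.3}$$

**I. Asymptotic conditional variance**

Let $\mathbf v(u)=(1,u,\dots,u^p)^T$ and $\mathbf D=\mathbf{PH}=\mathrm{diag}(\delta^j)$. If $U_i\in J$, the $i$-th row of $\mathbf X$ is $\mathbf v(t_n(U_i))^T\mathbf D$. All other rows have weight zero. Thus

$$\mathbf X^T\mathbf W\mathbf X=nf(x)\,\mathbf D\mathbf A_n\mathbf D,\qquad \mathbf X^T\mathbf\Sigma\mathbf X=\frac{nf(x)}h\,\mathbf D\mathbf A_n^*\mathbf D, \tag{A.4}$$

where, by (A.2) and Lemma A.1(i),

$$\mathbf A_n=\big\langle\mathbf v(t)\mathbf v(t)^T\big\rangle_n\to\mathbf S,\qquad
\mathbf A_n^*=\big\langle K(u)\,\sigma^2(x+hu)\,\mathbf v(t)\mathbf v(t)^T\big\rangle_n\to\sigma^2(x)\,\mathbf S^* .$$

As $\mathbf S$ is invertible, so is $\mathbf A_n$ with probability tending to one, and $\mathbf A_n^{-1}\to\mathbf S^{-1}$. Substituting (A.4) in (2.2) proves (3.1).

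**II. Asymptotic conditional bias**

Set

$$\mathbf a=\mathbf S^{-1}\mathbf c_p,\qquad \mathbf q(u)=\mathbf v(u)\,\big(u^{p+1}-\mathbf v(u)^T\mathbf a\big).$$

The scalar factor of $\mathbf q$ is the monic orthogonal polynomial of degree $p+1$ for the weight $K$. Indeed,

$$\int\mathbf qK\,du=\mathbf c_p-\mathbf S\mathbf a=\mathbf 0 . \tag{A.5}$$

From (2.1), (A.1) and (A.4),

$$\mathrm{Bias}(\hat\gamma|\mathbb X)=\delta^{p+1}\,\mathbf D^{-1}\mathbf A_n^{-1}\big\langle\mathbf v(t)\,(\gamma_{p+1}t^{p+1}+R)\big\rangle_n .$$

By the definition of $\mathbf q$, we have $\langle\mathbf v(t)\,t^{p+1}\rangle_n=\mathbf A_n\mathbf a+\langle\mathbf q(t)\rangle_n$. In the first summand $\mathbf A_n$ cancels against its inverse. Hence (3.2) holds exactly, with

$$h\mathbf b_n=\mathbf A_n^{-1}\big\langle\gamma_{p+1}\,\mathbf q(t)+\mathbf v(t)R\big\rangle_n . \tag{A.6}$$

By (A.2), Lemma A.1(i) and (A.5), the right-hand side tends to zero. This completes part (a).

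For part (b), divide (A.6) by $h$ and add and subtract $\mathbf q(u)$:

$$\mathbf A_n\mathbf b_n=\gamma_{p+1}\,\frac{\langle\mathbf q(u)\rangle_n}h+\gamma_{p+1}\Big\langle\frac{\mathbf q(t)-\mathbf q(u)}h\Big\rangle_n+\Big\langle\mathbf v(t)\,\frac Rh\Big\rangle_n .$$

Because of (A.5), Lemma A.1(ii) applies to the first term. Lemma A.1(i) applies to the other two, since by (A.3) and the mean value theorem for the entries of $\mathbf q$, the functions being averaged converge uniformly to $\frac{\varphi'(x)}{2\varphi(x)}u^2\mathbf q'(u)$ and $\gamma_{p+2}\varphi(x)u^{p+2}\mathbf v(u)$. Therefore

$$\mathbf b_n\to\mathbf S^{-1}\Big\{\gamma_{p+1}\frac{f'(x)}{f(x)}\int u\,\mathbf qK\,du+\gamma_{p+1}\frac{\varphi'(x)}{2\varphi(x)}\int u^2\mathbf q'K\,du+\gamma_{p+2}\,\varphi(x)\,\tilde{\mathbf c}_p\Big\}. \tag{A.7}$$

The $j$-th entry of $\mathbf q(u)$ is $u^{p+1+j}-\sum_{l=0}^pa_lu^{j+l}$, so

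$$\int u\,\mathbf qK\,du=\tilde{\mathbf c}_p-\tilde{\mathbf S}\mathbf a,\qquad \int u^2\mathbf q'K\,du=\bar{\mathbf c}_p-\bar{\mathbf S}\mathbf a .$$

With these values, (A.7) is (3.3). In particular, $\mathbf b_n=O_P(1)$. □
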